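# STRONG STATIONARITY AND THE CONVERGENCE RATE OF SUMS OF SQUARES FOR POLYNOMIAL PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre's hierarchy approximates the global minimum of a polynomial problem with complementarity constraints on a ball. We show that its error at order $r$ is $O(r^{-2})$ whenever the problem is calm, and we relate faster convergence to strong stationarity, the optimality condition given by the proximal coderivative. For affine constraints with a bounded feasible set, the error is $o(r^{-2})$ if every global solution is strongly stationary once the locally implied equations are adjoined, and it has exact order $r^{-2}$ otherwise. In the first case convergence is finite if the objective is convex quadratic and has finitely many global minimizers. For nonlinear constraints, under a Mangasarian–Fromovitz condition and a growth condition, the alternative between $o(r^{-2})$ and exact order $r^{-2}$ is decided by strong stationarity together with the weak second-order condition. The results are applied to bilevel programs with a linear quadratic lower level.

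**Key words.** complementarity constraints, strong stationarity, calmness, global optimality conditions, sums of squares, bilevel programming

**AMS subject classifications.** 90C33, 90C23, 90C46, 14P10

## 1. Introduction.

This paper studies certificates of global optimality for the following *optimization problem with complementarity constraints*:

$$
\begin{array}{lll}
\text{(OPCC)} & \min & f(x)\\
& \text{s.t.} & G_i(x)\ge0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)=0,\quad i=1,\dots,q,\\
& & h(x)=0,\quad g(x)\ge 0,
\end{array}
$$

where all the functions are polynomials on $R^n$. We write $X$ for the feasible set, assumed nonempty, $f^*$ for the optimal value, and $Z$ for the set of global solutions. One constraint is assumed to be a ball, which we normalize to $g_1=1-|x|^2$. By the *affine case* we mean that $h,G,H$ and the other components of $g$ are affine, and that the constraints other than $g_1\geq0$ already confine $x$ to the open ball.

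Ye [19] asked when the limiting normal cone in the multiplier rule for (OPCC) may be replaced by the proximal normal cone. The resulting condition is now called *strong stationarity* [15]. She proved that it is necessary under calmness and a rank condition, and that it is sufficient for local optimality under convexity. Her sufficient condition for *global* optimality requires in addition that both members of every complementary pair vanish at the point. We show that strong stationarity has a global meaning without this restriction and without convexity: it governs the degree of the polynomial multipliers that certify the optimal value.

Let $c=(c_1,\dots,c_m)$ list the components of $g,G,H$. Let $M_r$ be the set of polynomials

$$
\sigma_0+\sum_k\sigma_kc_k+\sum_l\alpha_lh_l+\sum_i\beta_iG_iH_i,
$$

where the $\sigma_k$ are sums of squares, the $\alpha_l,\beta_i$ are polynomials, and each term has degree at most $2r$. The error of Lasserre's relaxation [9] of order $r$ is

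$$
\Delta_r:=\inf\{\varepsilon: f-f^*+\varepsilon\in M_r\}.
$$

We also consider the smaller error $\bar\Delta_r$ of a strengthened hierarchy. Its certificates are sums of terms $\sigma_J\prod_{k\in J}c_k$ of degree at most $2r$, with $\sigma_J$ a sum of squares, plus any element of the ideal $I(X)$ of polynomials vanishing on $X$.

By Putinar's theorem [14], $\Delta_r\to0$, and relaxations of this kind are used to solve bilevel programs [13]. The quantitative theory, however, fits (OPCC) poorly. The finite convergence theorem of Nie [12] (see also [8]) assumes linear independence of the active gradients, which fails at every feasible point if $q\ge1$. General rates depend on an exponent $\nu$ for which $\operatorname{dist}(x,X)^\nu$ is bounded by a multiple of the constraint violation. The rate in [2] is $r^{-1/(7\nu+3)}$, and that in [18], which uses products of constraints, is $r^{-1/\nu}$; see also [7]. A single complementary pair in the plane already has $\nu=2$. The rate $r^{-2}$ is known on special sets, such as the sphere [5] and, with products of constraints or up to logarithmic factors, the cube [6, 10].

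Our results are as follows.

1. If (OPCC) is calm, then $\Delta_r=O(r^{-2})$ (Theorem 3.1). Calmness is automatic in the affine case.
2. In the affine case, $\Delta_r=o(r^{-2})$ if and only if every global solution is strongly stationary after the equations that hold on $X$ near it are adjoined. Otherwise $\Delta_r$ and $\bar\Delta_r$ both have exact order $r^{-2}$. If $f$ is convex quadratic and $Z$ is finite, the same condition characterizes finite convergence (Theorem 3.4).
3. For nonlinear constraints, $\bar\Delta_r$ is at least a positive multiple of $r^{-2}$ if some global solution satisfies MPEC-MFCQ but has no strongly stationary multiplier obeying the weak second-order condition (Theorem 3.2). If MPEC-MFCQ and a growth condition hold at all global solutions, this is the only obstruction to $\Delta_r=o(r^{-2})$ (Theorem 3.5).

The lower bounds hold for each individual problem, with constants depending on that problem. Example 3.1 is a bilevel program in three variables whose error has exact order $r^{-2}$.

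For the upper bounds we split a moment functional into pieces of variance about $r^{-2}$ and replace each piece by its mean. The splitting is finer near the zeros of $G_i$ and $H_i$, so that $\min\{G_i,H_i\}$, and not merely $G_iH_i$, is of order $r^{-2}$ at the mean. Several ingredients have precedents. Polynomial kernels are used in [5, 10], reweighting of moment functionals in [4], and constraint values as extra coordinates in [7, 18]. Products of constraints are removed by enlarging a cube in [3]. Our lower bounds follow Stengle [17] in using the growth of polynomials near an endpoint. They quantify the known fact that an exact certificate yields KKT multipliers [12].

Section 2 collects definitions and auxiliary results. Section 3 contains the main theorems, examples, and the application to bilevel programming.

## 2. Preliminaries.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on the problem, but not on the order $r$ or on the moment functional. For $I\subseteq\{1,\dots,q\}$, the subset of $X$ where $G_i=0$ for $i\in I$ and $H_i=0$ for $i\notin I$ is called a *piece*. An index $i$ is *biactive* at $a$ if $G_i(a)=H_i(a)=0$.

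For $a\in X$ we use three subspaces:

- $W(a)$ is the linear span of the tangent cone to $X$ at $a$.
- $W_0(a)$ is the orthogonal complement of the gradients at $a$ of the $h_l$ and the $G_iH_i$.
- $V(a)$ is the orthogonal complement of the gradients at $a$ of the $h_l$ and the active $c_k$.

DEFINITION 2.1. *A Lagrangian at $a\in X$ is a polynomial $\Phi=f-\lambda\cdot c-p$, where $\lambda\ge0$, $\lambda\cdot c(a)=0$, and $p$ is a real linear combination of the $h_l$ and the $G_iH_i$. The point $a$ is*

(a) *strongly stationary if $\nabla\Phi(a)=0$ for some Lagrangian;*

(b) *second-order strongly stationary if some Lagrangian satisfies $\nabla\Phi(a)=0$ and $\nabla^2\Phi(a)$ is positive semidefinite on $V(a)$;*

(c) *relatively strongly stationary if $\nabla\Phi(a)\perp W(a)$ for some Lagrangian.*

REMARK 2.1. In (a), the resulting multipliers of $G_i$ and $H_i$ are nonnegative for biactive $i$, while the active member of any other pair has a free multiplier. This is the proximal coderivative condition of [19, Theorem 3.2]. Since $W(a)\subseteq W_0(a)$, one may take $p=0$ in (c), and (a) and (c) coincide when $W(a)=W_0(a)$. In the affine case $a+W(a)$ is the affine hull of $X$ near $a$, so (c) is (a) with the locally implied equations adjoined.

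We measure infeasibility by

$$
\rho(x):=\sum_l|h_l(x)|+\sum_k\max\{-c_k(x),0\}+\sum_i|\min\{G_i(x),H_i(x)\}|.
$$

DEFINITION 2.2. (OPCC) *is calm if for every $a\in Z$ there is $\mu>0$ such that $f+\mu\rho\ge f^*$ near $a$.* MPEC-MFCQ *holds at $a\in X$ if the gradients of the $h_l$ and of the active $G_i,H_i$ are linearly independent, and some $d_0$ orthogonal to them satisfies $\nabla g_j(a)\cdot d_0>0$ for all active $g_j$.*

REMARK 2.2. For $x$ near $a\in X$, consider the piece on which the member of each pair that is smaller at $x$ vanishes. It contains $a$, and $x$ violates its constraints by at most $\rho(x)$. Hence (OPCC) is calm if the pieces through its global solutions are calm in Clarke's sense, as assumed in [19, Proposition 3.1]. Under MPEC-MFCQ at $a$, each piece through $a$ satisfies the ordinary Mangasarian–Fromovitz condition. In that case and in the affine case, the error bounds of Robinson and Hoffman give

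$$
\operatorname{dist}(x,X)\le C\rho(x)\quad\text{for }x\text{ near }a. \tag{2.1}
$$

If (2.1) holds at all $a\in Z$, the problem is calm.

The set $M:=\bigcup_rM_r$ is a quadratic module: it contains $1$ and is closed under addition and under multiplication by squares. It contains every polynomial that is positive on $X$ [14]. After scaling the constraints we may therefore assume that $1-c_k\in M$ for all $k$.

By the theorem of Lukács, a univariate polynomial $\varphi\ge0$ on $[\alpha,\beta]$ has the form

$$
\varphi=\sigma_0+(t-\alpha)\sigma_1+(\beta-t)\sigma_2, \tag{2.2}
$$

with sums of squares $\sigma_j$ of degree at most $\deg\varphi$. So if $w$ is a fixed polynomial with $w-\alpha,\ \beta-w\in M$ and $\deg\varphi=O(s)$, then $\varphi(w)\in M_{O(s)}$.

Let $\mathcal L_r$ be the set of linear functionals $L$ on the polynomials of degree at most $2r$ with $L(1)=1$ and $L\ge0$ on $M_r$. For monomials $u,v$ of degree at most $r$, the ball constraint gives $1-u^2\in M_r$, and hence $1\pm uv\in M_r$. Thus $1$ is an interior point of $M_r$, and separation yields, for large $r$,

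$$
\Delta_r=f^*-\inf\{L(f):L\in\mathcal L_r\}. \tag{2.3}
$$

Call a polynomial $p$ *null* if $-p^{2^j}\in M$ for some $j\ge1$. Repeated use of the Cauchy–Schwarz inequality then gives $L(p^2)=0$, and so $L(p\varphi)=0$ whenever $\deg\varphi\le r$, for all large $r$ and all $L\in\mathcal L_r$. The ideal generated by the $h_l$ and the $G_iH_i$ consists of null polynomials.

The first proposition shows that products of constraints are available in $M_r$ at the cost of a shift of order $r^{-2}$.

PROPOSITION 2.3. (a) *Let $w_1,\dots,w_N$ be fixed polynomials with $w_k,\ 1-w_k\in M$. Then $\prod_k(w_k+s^{-2})\in M_{O(s)}$ for integers $s\ge1$.*

(b) *If $u$ is a product of distinct factors $2\pm x_i$, then $u\,(c_k+2s^{-4})\in M_{O(s)}$ for each $k$.*

*Proof.* (a) Put $\delta=s^{-2}$, $\kappa=1/(2N)$, and $d=Ns$. With $T_d$ the Chebyshev polynomial, let

$$
B(t)=\kappa\delta\,T_d(1-2t)^2,\qquad A(t)=t+\delta+B(t).
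$$

For $t<0$ we have $T_d(1-2t)\ge1+2d^2|t|$, so $B(t)\ge4\kappa\delta d^2|t|\ge|t|$. Hence $A$ and $B$ are nonnegative on $R$ and are sums of squares. On $[0,1]$ we have $B\le\kappa\delta\le\kappa A$. Writing $A_k=A(w_k)$ and $B_k=B(w_k)$, we obtain $\kappa A_k-B_k\in M_{O(s)}$. Replacing one factor at a time gives, for every index set $J$,

$$
\kappa^{|J|}\prod_kA_k-\prod_{k\in J}B_k\prod_{k\notin J}A_k\in M_{O(s)}.
$$

Expand $\prod_k(w_k+\delta)=\prod_k(A_k-B_k)$ and apply this to the terms with $|J|$ odd. The other terms are sums of squares, so

$$
\prod_k(w_k+\delta)-\Big(1-\sum_{|J|\text{ odd}}\kappa^{|J|}\Big)\prod_kA_k\in M_{O(s)}.
$$

The sum is at most $(1+\kappa)^N-1<1$, which proves (a).

(b) Since $u\ge1$ on $X$, we have $u-\frac12\in M$ and $U-u\in M$ for a constant $U$. The square root is analytic near $[\frac12,U]$, so there is a polynomial $P$ of degree $O(s)$ with $|t-P(t)^2|\le s^{-4}$ on that interval. For $e=u-P(u)^2$ we get $s^{-8}-e^2\in M_{O(s)}$, and therefore

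$$
uc_k+s^{-4}=P(u)^2c_k+\tfrac12(s^2e+s^{-2}c_k)^2+\tfrac12s^4(s^{-8}-e^2)+\tfrac12s^{-4}(1-c_k^2)\in M_{O(s)}.
$$

Adding $2s^{-4}(u-\frac12)$ proves (b). □

Next we recall a classical construction based on Jackson kernels.

PROPOSITION 2.4. *For each integer $s\ge1$ there are nodes $t_j\in[-1,1]$ and polynomials $k_j$ of degree less than $5s$, $j=1,\dots,5s$, such that on $[-1,1]$*

$$
k_j\ge0,\qquad\sum_jk_j=1,\qquad\sum_jk_j(t)\frac{(t-t_j)^4}{\omega_j^4}\le C,\qquad\text{where }\ \omega_j:=\frac{\sqrt{1-t_j^2}}{s}+\frac1{s^2}.
$$

*Proof.* Let $\theta_j=2\pi j/(5s)$, $t_j=\cos\theta_j$, and

$$
D(\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^{10}.
$$

This is an even trigonometric polynomial of degree less than $5s$. Hence $\sum_jD(\theta\pm\theta_j)$ is a constant $A\ge D(0)=1$. Define

$$
k_j(\cos\theta)=\frac{D(\theta-\theta_j)+D(\theta+\theta_j)}{2A}.
$$

If $\psi\in[-\pi,\pi]$ is congruent to $\theta\pm\theta_j$ modulo $2\pi$, then

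$$
D(\psi)\le C(1+s|\psi|)^{-10},\qquad|\cos\theta-t_j|\le|\sin\theta_j||\psi|+\psi^2/2\le\omega_j(1+s|\psi|)^2.
$$

The sum of $(1+s|\psi|)^{-2}$ over a grid of spacing $2\pi/(5s)$ is bounded, and the estimate follows. □

We now reduce moment functionals to means and covariances.

DEFINITION 2.5. *Let $y\in[-2,2]^n$, let $\Sigma$ be a positive semidefinite matrix, and let $\eta>0$. The triple $(y,\Sigma,\eta)$ is admissible if*

$$
\rho(y)\le\eta,\qquad\operatorname{tr}\Sigma\le\eta,\qquad\nabla\varphi(y)^\top\Sigma\nabla\varphi(y)\le\eta\,(|\varphi(y)|+\sqrt\eta)
$$

*for every $\varphi$ among the $c_k$ and the $h_l$. For any polynomial $\varphi$ we write*

$$
\varphi[y,\Sigma]:=\varphi(y)+\tfrac12\operatorname{tr}(\nabla^2\varphi(y)\Sigma).
$$

PROPOSITION 2.6. *Let $r$ be large and $L\in\mathcal L_r$. On a finite probability space there exist a random linear functional $\Lambda$, a random admissible triple $(y,\Sigma,\eta)$, and a random point $z$ such that the following hold.*

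(a) *$\eta\le C$, $|y-z|^2\le\eta$, and $\mathbb E\,\eta^2\le Cr^{-4}$.*

(b) *For each polynomial $\varphi$ there are constants $r_\varphi,C_\varphi$ such that, for $r\ge r_\varphi$,*

$$
L(\varphi)=\mathbb E\,\Lambda(\varphi),\qquad|\Lambda(\varphi)-\varphi[y,\Sigma]|\le C_\varphi\eta^{3/2},
$$

*and $\Lambda(\varphi)=0$ if $\varphi$ is null.*

(c) *$\mathbb E[\Lambda(c_k)\mid z]\ge-Cr^{-4}$ for each $k$.*

*Proof. Step 1: the decomposition.* Let $s=\lfloor r/C_0\rfloor$ for a large constant $C_0$, and let $\delta=s^{-2}$. Put

$$
\tau_i=\frac{x_i}{2}\quad(i\le n),\qquad\tau_{n+k}=\frac{2c_k-1}{1+2\delta}\quad(k\le m).
$$

Each $1\pm\tau_i$ is a nonnegative combination of $1$ and $w+\delta$, where $w$ is one of $(1\pm x_i)/2$, $c_k$, $1-c_k$. By (2.2) and Proposition 2.3(a), if $C_0$ is large enough, then

$$
L\Big(p^2\prod_{i=1}^{n+m}\varphi_i(\tau_i)\Big)\ge0 \tag{2.4}
$$

whenever $\deg p\le s$ and the $\varphi_i$ are nonnegative on $[-1,1]$ and of degree at most $10s$.

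For a multi-index $j=(j_1,\dots,j_{n+m})$ let $K_j=\prod_ik_{j_i}(\tau_i)$. We may assume that $\deg K_j\le r$. The numbers $L(K_j)$ are nonnegative and sum to $1$. Draw $j$ with probability $L(K_j)$ and set

$$
\Lambda(\varphi)=\frac{L(K_j\varphi)}{L(K_j)},\qquad y=\Lambda(x),\qquad\Sigma=\Lambda\big((x-y)(x-y)^\top\big),\qquad z=2(t_{j_1},\dots,t_{j_n}).
$$

If $L(K_j)=0$, then $L(K_j\varphi)=0$ for $\deg\varphi\le s$ by (2.4) and the Cauchy–Schwarz inequality. Thus $L(\varphi)=\mathbb E\Lambda(\varphi)$. Also $\Lambda$ annihilates any given null polynomial when $r$ is large. By (2.4),

$$
\Lambda(p^2)\ge0,\qquad\Lambda\big(p^2(4-x_i^2)\big)\ge0,\qquad\Lambda(c_k)\ge-\delta \tag{2.5}
$$

for $\deg p\le s$. In particular $y\in[-2,2]^n$, $\Sigma\succeq0$, and $\Lambda$ is uniformly bounded on each monomial.

Summing $K_j$ over its last $m$ indices leaves $\prod_{i\le n}k_{j_i}(x_i/2)$. By (2.2) this is a sum of terms $p^2u$, with $\deg p=O(s)$ and $u$ as in Proposition 2.3(b). For large $C_0$ that proposition gives (c).

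*Step 2: moment estimates.* Let

$$
\xi=1+\sum_{i=1}^{n+m}\omega_{j_i}^{-4}\,\Lambda\big((\tau_i-t_{j_i})^4\big).
$$

Proposition 2.4 and (2.4) give $\mathbb E\xi\le C$. Write $\operatorname{Var}\varphi=\Lambda(\varphi^2)-\Lambda(\varphi)^2$. We claim that, with $\eta$ a suitable constant multiple of $s^{-2}\sqrt\xi$,

$$
\Lambda\big((x_i-z_i)^4\big)\le\eta^2,\qquad\Lambda(c_k)\ge-\eta,\qquad\operatorname{Var}c_k\le\eta\,(|\Lambda(c_k)|+\eta). \tag{2.6}
$$

The first inequality holds because $\omega_{j_i}\le2/s$, and the second follows from (2.5).

For the third, let $\gamma$ be the value of $c_k$ at which $\tau_{n+k}$ equals its selected node $t$. Since $1+t\le2(|\gamma|+\delta)$, the corresponding width satisfies $\omega^2\le Cs^{-2}(|\gamma|+s^{-2})$. Put $v=\Lambda((c_k-\gamma)^2)$. By the Cauchy–Schwarz inequality,

$$
v\le\eta'(|\gamma|+\eta'),\qquad\text{where }\eta'=Cs^{-2}\sqrt\xi.
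$$

As $|\gamma|\le|\Lambda(c_k)|+\sqrt v$, we get $\operatorname{Var}c_k\le v\le2\eta'|\Lambda(c_k)|+3\eta'^2$. This proves (2.6).

The inequalities (2.6) also hold with $\eta$ equal to a large constant. So we may truncate $\eta$ and assume that $\eta\le C$. Clearly $\mathbb E\eta^2\le Cr^{-4}$.

From (2.6) we obtain $(y_i-z_i)^2\le\eta$, $\Lambda((x_i-y_i)^2)\le\eta$, and $\Lambda((x_i-y_i)^4)\le16\eta^2$. Moreover,

$$
16-(x_i-y_i)^2=2(4-x_i^2)+2(4-y_i^2)+(x_i+y_i)^2.
$$

Together with (2.5), these facts give $\Lambda(u^2)=O(\eta^2)$ for every monomial $u$ in $x-y$ of fixed degree at least $2$. The Cauchy–Schwarz inequality then gives $\Lambda((x_i-y_i)u)=O(\eta^{3/2})$. Expanding $\varphi$ about $y$ completes the proof of (b).

*Step 3: admissibility.* By (b), $\varphi(y)=\Lambda(\varphi)+O(\eta)$ for each constraint function. Put $\alpha=|\Lambda(G_i)|$ and $\beta=|\Lambda(H_i)|$. Since $\Lambda(G_iH_i)=0$, the covariance of $G_i$ and $H_i$ has absolute value $\alpha\beta$. Hence

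$$
\alpha^2\beta^2\le\eta^2(\alpha+\eta)(\beta+\eta),
$$

which forces $\min\{\alpha,\beta\}\le2\eta$. With $\Lambda(c_k)\ge-\eta$ and $\Lambda(h_l)=0$, this gives $\rho(y)=O(\eta)$.

Applying (b) to $\varphi$ and $\varphi^2$ yields

$$
\operatorname{Var}\varphi=\nabla\varphi(y)^\top\Sigma\nabla\varphi(y)+O(\eta^{3/2}).
$$

By (2.6) and $\operatorname{Var}h_l=0$, the last inequality of Definition 2.5 therefore holds up to a constant factor. Multiplying $\eta$ by a constant gives admissibility and (a). □

The lower bounds use curves in $X$. A *Nash arc* at $a$ is a real analytic curve $\gamma$, defined near $t=0$, with $\gamma(0)=a$ and with components that are algebraic functions of $t$. We call it *feasible* if $\gamma(t)\in X$ for small $t\ge0$, and *two-sided feasible* if this holds for small $|t|$.

PROPOSITION 2.7. *Let $a\in X$. In the affine case, and also under* MPEC-MFCQ *at $a$, the velocities $\gamma'(0)$ of feasible Nash arcs span $W(a)$. Under* MPEC-MFCQ *we have $W(a)=W_0(a)$, and every $v\in V(a)$ is the velocity of a two-sided feasible Nash arc on which all the $G_i,H_i$ that are active at $a$ vanish.*

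*Proof.* In the affine case, use line segments. Now assume MPEC-MFCQ. The equations of a piece through $a$ define a manifold near $a$. The local inverse $\chi$ of the orthogonal projection onto its tangent space is analytic and algebraic. The tangent vectors $d$ that strictly increase the remaining active constraints form a nonempty open subset of that space, and $\chi(td)$ is feasible for each of them. So the velocities span the tangent space.

Apply this to the piece on which all biactive $G_i$ vanish and to the piece on which all biactive $H_i$ vanish. By linear independence, the two tangent spaces sum to $W_0(a)$.

For the last assertion, let $\chi$ parametrize in the same way the manifold where $h$ and all active $G_i,H_i$ vanish. Take $\gamma(t)=\chi(tv+Kt^2d_0)$ with $K$ large. □

PROPOSITION 2.8. *Let $a\in Z$. For $r$ in an unbounded set, let $S_r$ be polynomials of degree at most $2r$ that are nonnegative on a fixed neighborhood of $a$ in $R^n$. Suppose that $S_r\le f-f^*+\varepsilon_r$ on $X$, where $r^2\varepsilon_r\to0$. Then*

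(a) *$\liminf_r(S_r\circ\gamma)''(0)\ge0$ for each two-sided feasible Nash arc $\gamma$ at $a$;*

(b) *$\nabla S_r(a)\cdot\gamma'(0)\to0$ for each feasible Nash arc $\gamma$ at $a$.*

*Proof.* (a) After rescaling $t$, the arc is holomorphic near the closed unit disc and maps $[-1,1]$ into $X$ and into the given neighborhood. Put $u_r=S_r\circ\gamma$. Since $f\circ\gamma$ has a minimum at $0$,

$$
0\le u_r(t)\le C(t^2+r^{-2})\qquad\text{for }t\in[-1,1].
$$

We first show that $|u_r|\le e^{Cr}$ on the disc. This is the Bernstein–Walsh inequality on an algebraic curve. The functions $t,\gamma_1,\dots,\gamma_n$ are meromorphic on a compact Riemann surface containing the disc. On this surface $u_r$ has poles of order $O(r)$, lying in a fixed finite set outside the closed disc. Let $\Gamma$ be the sum of the Green functions of the complement of $[-1,1]$ with poles in this set. The maximum principle gives $\log|u_r|\le C+Cr\Gamma$, and $\Gamma$ is bounded on the disc.

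On the upper half disc, $u_r(t)/(t+\mathrm i/r)^2$ is holomorphic. Its modulus is at most $C$ on the diameter and at most $e^{Cr}$ on the semicircle. The harmonic measure of the semicircle at $t$ is $O(|t|)$. By the two-constants theorem and symmetry, $|u_r(t)|\le Cr^{-2}$ for complex $|t|\le1/r$.

Thus the functions $U_r(\zeta)=r^2u_r(\zeta/r)$ form a normal family in the unit disc. Every limit $U$ satisfies $U(0)=0$ and is nonnegative on the real axis, so $U''(0)\ge0$. Since $U_r''(0)=u_r''(0)$, (a) follows.

(b) Apply the same argument to the two-sided feasible arc $\gamma(t^2)$. This arc is real for imaginary $t$ as well. So every limit $U$ is nonnegative on both axes, and $U''(0)=0$. Here $U_r''(0)=2\nabla S_r(a)\cdot\gamma'(0)$. □

Finally, we need some algebra to handle implied equations. If $Q$ is a quadratic module, then $Q\cap-Q$ is an ideal. Part (a) below is standard (see [11, Chapter 2]).

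PROPOSITION 2.9. *Let $Q$ be a quadratic module of polynomials and $\mathfrak p$ a minimal prime ideal over $Q\cap-Q$.*

(a) *If a sum of elements of $Q$ lies in $\mathfrak p$, then so does each summand.*

(b) *Let $Y$ be a polyhedron defined by affine inequalities $\ell\ge0$ with $\ell\in Q$ and affine equations $\ell=0$ with $\ell\in\mathfrak p$. Then $Y\ne\emptyset$ and $I(Y)\subseteq\mathfrak p$.*

*Consequently, in the affine case every element of $I(X)$ is null.*

*Proof.* (a) Let $u,v\in Q$ and $u+v\in\mathfrak p$. By minimality, $b^2(u+v)^N\in Q\cap-Q$ for some $b\notin\mathfrak p$ and some odd $N$. Each term of the binomial expansion has one even exponent and so lies in $Q$. Hence each term lies in $Q\cap-Q$. In particular $b^2u^N\in\mathfrak p$, so $u\in\mathfrak p$.

(b) If $Y$ were empty, Farkas' lemma would give $1+u\in\mathfrak p$ for some $u\in Q$, contradicting (a). If an affine function $\ell$ vanishes on $Y$, the same lemma shows that $\ell$ and $-\ell$ are congruent modulo $\mathfrak p$ to elements of $Q$. By (a), $\ell\in\mathfrak p$. Such functions generate $I(Y)$.

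For the last assertion take $Q=M$. Each $\mathfrak p$ contains every $G_iH_i$ and $h_l$, and hence the equations of some piece $Y$. In the affine case (b) gives $I(X)\subseteq I(Y)\subseteq\mathfrak p$. So $I(X)$ lies in the radical of $M\cap-M$. □

## 3. Convergence rates and optimality conditions for OPCC.

We begin with the upper bound, which needs no convexity and no assumption on the structure of $Z$.

THEOREM 3.1. *If* (OPCC) *is calm, then $\Delta_r=O(r^{-2})$.*

*Proof.* There is $\mu$ such that $f+\mu\rho\ge f^*$ on $[-2,2]^n$. Otherwise there would be points $x^j$ of the cube with $f(x^j)+j\rho(x^j)<f^*$. These would accumulate at a point of $Z$, contradicting calmness.

For $L\in\mathcal L_r$, Proposition 2.6 now gives

$$
L(f)\ge\mathbb Ef(y)-C\,\mathbb E\eta\ge f^*-(\mu+C)\,\mathbb E\eta\ge f^*-O(r^{-2}).
$$

The result follows from (2.3). □

REMARK 3.1. If only $f+\mu\rho^\theta\ge f^*$ holds on the cube, with $0<\theta\le1$, the same proof and Jensen's inequality give $\Delta_r=O(r^{-2\theta})$.

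The next theorem shows that any improvement on the rate $r^{-2}$ produces multipliers. This is so even for the strengthened hierarchy and along a subsequence.

THEOREM 3.2. *Suppose that $\liminf_rr^2\bar\Delta_r=0$, and let $a\in Z$.*

(a) *In the affine case, $a$ is relatively strongly stationary.*

(b) *If* MPEC-MFCQ *holds at $a$, then $a$ is second-order strongly stationary.*

*Proof.* Along a subsequence we have identities

$$
f-f^*+\varepsilon_r=\sum_J\sigma_{J}^r\prod_{k\in J}c_k+p_r,\qquad p_r\in I(X),\quad r^2\varepsilon_r\to0. \tag{3.1}
$$

Let $S_r$ be the sum of the terms for which $J$ contains no index active at $a$. These polynomials satisfy the hypotheses of Proposition 2.8.

For active $k$, let $\lambda_k^r\ge0$ be the sum of $\sigma^r_J(a)\prod_{l\in J\setminus\{k\}}c_l(a)$ over the sets $J$ whose only active index is $k$. Put $\lambda_k^r=0$ for inactive $k$. Differentiating (3.1) at $a$ gives

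$$
\nabla(f-\lambda^r\cdot c)(a)=\nabla S_r(a)+\nabla p_r(a).
$$

The last gradient is orthogonal to $W(a)$. Hence, by Propositions 2.7 and 2.8(b),

$$
\nabla(f-\lambda^r\cdot c)(a)\cdot d\to0\qquad\text{for all }d\in W(a). \tag{3.2}
$$

The projections of the active gradients onto $W(a)$ generate a closed convex cone. By (3.2) this cone contains the projection of $\nabla f(a)$, which proves (a).

Now assume MPEC-MFCQ, so that $W(a)=W_0(a)$. Reset to zero the multiplier of the active member of each pair that is not biactive. This does not affect (3.2). Taking $d=d_0$ shows that the multipliers of $g$ are bounded. By linear independence, the remaining multipliers are then bounded too.

Pass to a subsequence with $\lambda^r\to\lambda$. Then $\nabla(f-\lambda\cdot c)(a)\perp W_0(a)$, so there is a Lagrangian $\Phi=f-\lambda\cdot c-p$ with $\nabla\Phi(a)=0$.

Let $v\in V(a)$, and let $\gamma$ be the two-sided feasible arc of Proposition 2.7. Along $\gamma$ the active $g_j$ are $O(t^2)$, while $p$, $p_r$, and the active $G_i,H_i$ vanish. So (3.1) gives

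$$
\big((f-\lambda^r\cdot c)\circ\gamma\big)''(0)=(S_r\circ\gamma)''(0).
$$

The left side converges to $(\Phi\circ\gamma)''(0)=v^\top\nabla^2\Phi(a)v$. This limit is nonnegative by Proposition 2.8(a). □

To prove converses, we reduce the estimate $\Delta_r=o(r^{-2})$ to a local inequality.

PROPOSITION 3.3. *Suppose that for every $a\in Z$ and $\varepsilon>0$ there is a polynomial $F=f-\lambda\cdot c-p$, with $\lambda\ge0$ and $p$ null, such that*

$$
F[y,\Sigma]\ge f^*-\varepsilon\eta \tag{3.3}
$$

*for all admissible triples with $|y-a|$ and $\eta$ sufficiently small. Then $\Delta_r=o(r^{-2})$.*

*Proof.* Fix $\varepsilon$. For each $a\in Z$ choose $F_a$ and $\delta_a>0$ such that (3.3) holds when $|y-a|\le\delta_a$ and $\eta\le\delta_a$. Cover $Z$ by finitely many open balls $B(a,\delta_a/2)$. For a point $z$ in their union, let $F^z=F_a$ for the first ball containing $z$. For other $z$, let $F^z=f$.

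For $L\in\mathcal L_r$ with $r$ large, Proposition 2.6(b) and (c) give

$$
L(f)\ge\mathbb E\,\Lambda(F^z)-O(r^{-4})\ge\mathbb E\,F^z[y,\Sigma]-O(r^{-3}),
$$

where the constants may depend on $\varepsilon$.

There is $\eta_0>0$ such that $F^z[y,\Sigma]\ge f^*-\varepsilon\eta$ for all admissible triples and all $z$ with $|y-z|^2\le\eta\le\eta_0$. For $z$ in one of the balls this follows from (3.3). If it failed for $z$ outside the balls, there would be a sequence with $\eta\to0$ and $f[y,\Sigma]<f^*$. Then $y$ and $z$ would accumulate at a point of $Z$, which is impossible.

When $\eta>\eta_0$, boundedness gives $F^z[y,\Sigma]\ge f^*-C_\varepsilon\eta^2$. Therefore

$$
L(f)\ge f^*-\varepsilon\,\mathbb E\eta-O(r^{-3}).
$$

It follows that $\limsup_rr^2\Delta_r\le C\varepsilon$, with $C$ independent of $\varepsilon$. □

In verifying (3.3), the symbol $o(\cdot)$ refers to admissible triples with $y\to a$ and $\eta\to0$. Let $\Pi$ be the orthogonal projection onto $V(a)$. If $v$ is the gradient at $a$ of some $h_l$ or of an active $c_k$, Definition 2.5 gives $v^\top\Sigma v=o(\eta)$, and hence $\Sigma v=o(\eta)$. These vectors span $V(a)^\perp$, so

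$$
\Sigma=\Pi\Sigma\Pi+o(\eta). \tag{3.4}
$$

We can now characterize the rate in the affine case. No constraint qualification is assumed.

THEOREM 3.4. *In the affine case, for any polynomial $f$, the following conditions are equivalent:*

(a) *Every global solution is relatively strongly stationary.*

(b) *$\Delta_r=o(r^{-2})$.*

(c) *$\liminf_rr^2\bar\Delta_r=0$.*

*If they fail, there are constants $C_1,C_2>0$ such that, for all large $r$,*

$$
C_1r^{-2}\le\bar\Delta_r\le\Delta_r\le C_2r^{-2}. \tag{3.5}
$$

*If $f$ is convex of degree at most $2$ and $Z$ is finite, they are also equivalent to each of the following:*

(d) *$f-f^*\in M+I(X)$.*

(e) *$\Delta_r=0$ for all large $r$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 3.2. If (c) fails, (3.5) follows from Theorem 3.1.

*Proof that* (a) *implies* (b). Fix $a\in Z$ and a multiplier $\lambda$ as in Definition 2.1(c). Define the affine functions

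$$
b_a=\lambda\cdot c,\qquad\ell_a(x)=\nabla(f-b_a)(a)\cdot(x-a).
$$

Then $\ell_a$ vanishes on every piece containing $a$. Let $u_a$ be the product of those $G_i,H_i$ that are positive at $a$, scaled so that $u_a(a)=1$. It vanishes on every other piece. Hence $u_a\ell_a\in I(X)$, and this polynomial is null by Proposition 2.9.

For $0<\theta<1$ put

$$
F=f-(1-\theta)b_a-u_a\ell_a,\qquad\text{so that}\qquad\nabla F(a)=\theta\nabla b_a.
$$

We claim that $F\ge f^*$ on $X$ near $a$. Let $x$ lie in a piece $Y$ containing $a$. By Hoffman's bound there is $x'\in Y$ with $b_a(x')=0$ and $|x-x'|\le Cb_a(x)$. Then $F(x')=f(x')\ge f^*$, and for $x$ near $a$,

$$
F(x)-F(x')\ge\theta b_a(x)-O(|x-a|)\,b_a(x)\ge0.
$$

This proves the claim.

Given $\varepsilon>0$, choose $\theta$ so small that $C|\nabla F(a)|<\varepsilon/2$, where $C$ is the constant in (2.1). The claim and (2.1) then give

$$
F\ge f^*-\tfrac\varepsilon2\rho\quad\text{on a neighborhood of }a\text{ in }R^n.
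$$

For an admissible triple, write $\Pi\Sigma\Pi=\frac1n\sum_{i=1}^nd_id_i^\top$ with $d_i\in V(a)$ and $|d_i|=O(\sqrt\eta)$. Near $a$, the function $\rho$ depends only on $h$ and the active $c_k$, which are affine. So $\rho(y\pm d_i)=\rho(y)\le\eta$. By (3.4) and Taylor's formula,

$$
F[y,\Sigma]=\frac1{2n}\sum_{i=1}^n\big(F(y+d_i)+F(y-d_i)\big)+o(\eta)\ge f^*-\tfrac\varepsilon2\eta+o(\eta).
$$

Thus (3.3) holds, and Proposition 3.3 gives (b).

*The convex case.* Condition (d) implies (e) by (2.3), since the elements of $I(X)$ are null, and (e) implies (b). It remains to show that (a) implies (d).

Put $\varphi=f-f^*$ and $Q=M+I(X)$. We use a criterion of Scheiderer [16] (see [11, section 9.2]). It states that if a quadratic module $Q$ contains a ball constraint, if $\varphi\ge0$ on the set where all elements of $Q$ are nonnegative, and if $\varphi\in Q+(\varphi^2)$, then $\varphi\in Q$. Here $(\varphi^2)$ is the ideal generated by $\varphi^2$. So it suffices to prove that $\varphi\in Q':=Q+(\varphi^2)$.

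Let $\mathfrak p$ be a minimal prime over $\mathfrak a:=Q'\cap-Q'$. It contains $\varphi$ and the equations of some piece $Y$, which is nonempty by Proposition 2.9(b). Let $a$ minimize $f$ on $Y$. By the KKT conditions and convexity,

$$
\varphi\equiv\varphi(a)+\sum_iv_i^2+b\pmod{\mathfrak p},
$$

where the $v_i$ are affine and $b$ is a nonnegative combination of the affine $c_k$. The two sides agree on $Y$.

By Proposition 2.9(a), $\varphi(a)=0$ and $v_i,b\in\mathfrak p$. Adjoining the equations $v_i=0$ and $b=0$ to $Y$ yields $Y\cap Z$. This set is convex and finite, so it equals $\{a\}$. By Proposition 2.9(b), $\mathfrak p$ is the maximal ideal of the point $a\in Z$. Consequently there is $N$ such that $\mathfrak a$ contains every polynomial vanishing to order $N$ at all points of $Z$.

For each $a\in Z$, Hermite interpolation gives a multiple $w_a$ of $u_a$ that agrees to order $N$ with $1$ at $a$ and with $0$ at the other points of $Z$. Then $1-\sum_aw_a^2\in\mathfrak a$. Moreover,

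$$
\varphi=\tfrac12(x-a)^\top\nabla^2f\,(x-a)+b_a+\ell_a,\qquad w_a\ell_a\in I(X),
$$

so $w_a^2\varphi\in Q$. Therefore $\varphi\in Q+\mathfrak a\subseteq Q'$. □

REMARK 3.2. If MPEC-MFCQ holds at the global solutions, the word "relatively" may be deleted from (a), by Proposition 2.7. In general it may not. The problem of minimizing $-x_1$ subject to $x_1=x_2$, $x\ge0$, and $x_1x_2=0$, taken from [19], has no strongly stationary solution. But $W(0)=\{0\}$, and the hierarchy converges finitely.

For nonlinear constraints, curvature enters at the same order $r^{-2}$.

THEOREM 3.5. *Suppose that at every $a\in Z$,* MPEC-MFCQ *holds and there is $\kappa>0$ such that*

$$
f(x)\ge f^*+\kappa\Big(|x-a|^2+\sum_{k:\,c_k(a)=0}|c_k(x)|\Big)\quad\text{for }x\in X\text{ near }a. \tag{3.6}
$$

*If every global solution is second-order strongly stationary, then $\Delta_r=o(r^{-2})$. Otherwise* (3.5) *holds.*

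*Proof.* The second assertion follows from Theorems 3.1 and 3.2. For the first, fix $a\in Z$, let $\Phi$ be as in Definition 2.1(b), and let $D(x)$ be the expression in parentheses in (3.6). By (2.1) and the Lipschitz continuity of $f$ and $D$, admissible triples with $y$ near $a$ satisfy

$$
f[y,\Sigma]\ge f^*+\kappa D(y)-C\eta.
$$

Expanding $h$ and the active $c_k$ about $a$ gives $\operatorname{dist}(y-a,V(a))\le C(D(y)+\eta)$. Since $\Phi(a)=f^*$, $\nabla\Phi(a)=0$, and $\nabla^2\Phi(a)$ is positive semidefinite on $V(a)$, we obtain

$$
\Phi(y)\ge f^*-C|y-a|\,(D(y)+\eta).
$$

By (3.4) we also have $\operatorname{tr}(\nabla^2\Phi(y)\Sigma)\ge o(\eta)$.

For $0<\theta<1$, the polynomial $F=\theta f+(1-\theta)\Phi$ has the form required in Proposition 3.3, and

$$
F[y,\Sigma]\ge f^*+(\theta\kappa-C|y-a|)D(y)-C\theta\eta+o(\eta).
$$

Choosing $\theta$ small gives (3.3). □

REMARK 3.3. Condition (3.6) plays the role of strict complementarity and second-order sufficiency. It holds in particular when $f$ grows linearly on $X$ near $a$.

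The second-order condition in Theorem 3.5 matters even when $q=0$. As in [1], minimize $x_3$ on the ball subject to

$$
x_3\ge\pm(x_1^2-x_2^2)-\tfrac12(x_1^2+x_2^2),\qquad x_3\ge\pm2x_1x_2-\tfrac12(x_1^2+x_2^2).
$$

Feasibility implies $x_3\ge(2^{-1/2}-\frac12)(x_1^2+x_2^2)$, and the hypotheses of the theorem hold at the unique solution $0$. Every stationary Lagrangian has a Hessian of negative trace on $V(0)$. Hence (3.5) holds.

The next example is a bilevel version of an example of Scheel and Scholtes [15].

EXAMPLE 3.1. Let the follower minimize $\frac12y^2-x_1y$ over $y\ge0$. Let the leader minimize $\phi=2y-x_1-3x_2$ subject to

$$
x_2\le y,\qquad x_2\le y-x_1,\qquad x_2\ge-1,\qquad-1\le x_1\le1.
$$

Replace the lower level by $u=y-x_1$, $y\ge0$, $u\ge0$, $yu=0$, and add a large ball constraint. On the feasible set $x_2\le0$ and $\phi=|x_1|-3x_2$, so the origin is the unique solution.

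MPEC-MFCQ holds there with $d_0=(0,-1,0,0)$ in the variables $(x_1,x_2,y,u)$. The direction $(0,1,1,1)$ lies in $W_0(0)$, decreases no active constraint, and decreases $\phi$. So the origin is not strongly stationary, and (3.5) holds.

Two modifications show the limits of Theorems 3.4 and 3.5.

EXAMPLE 3.2. Add a variable $w\in[-1,1]$ to Example 3.1 and increase the squared radius of the ball by $1$. Write $\Delta_r$ and $M_r$ for the objects of Example 3.1, and $\Delta_r'$ for the new error.

(i) Take the objective $w^2\phi+w^{2N}$ with $N\ge2$. Its gradient vanishes at all global solutions, so $\Delta_r'=o(r^{-2})$. Substituting a constant for $w$ in a certificate gives $\Delta_r'\ge w^2\Delta_r-w^{2N}$. With $w^{2N-2}=\Delta_r/2$, the right side has order $r^{-2N/(N-1)}$. Thus no single exponent larger than $2$ can be used in Theorem 3.4(b).

(ii) Take instead the objective $\phi+w^8$ and add the constraint $\phi+w^4\ge0$. The unique solution satisfies MPEC-MFCQ and is second-order strongly stationary, with $\Phi=w^8-w^4$. Choose $w^4=Cr^{-2}$ so that $\phi+w^4\in M_r$. Substituting this value in a certificate gives $\Delta_r'\ge\Delta_{2r}-C^2r^{-4}$, which has order $r^{-2}$. Thus (3.6) cannot be dropped from Theorem 3.5.

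We close with the class of bilevel programs treated in [19]:

$$
\begin{array}{lll}
\text{(BLQP)} & \min & f(x,y)\\
& \text{s.t.} & Ax+By\le b,\\
& & y\in\operatorname{argmin}_{y'}\{\tfrac12\langle y',Qy'\rangle+\langle y',Px+p\rangle: Dx+Ey'\le e\},
\end{array}
$$

where $f$ is a polynomial and $Q$ is a symmetric positive semidefinite matrix. Let (KKT) be the problem in $(x,y,u)$ obtained by replacing the lower level with

$$
Qy+Px+p+E^\top u=0,\qquad u\ge0,\qquad e-Dx-Ey\ge0,\qquad u_i(e-Dx-Ey)_i=0\ \ \forall i.
$$

It has the same optimal value as (BLQP).

COROLLARY 3.6. *Suppose that the feasible set of* (KKT) *is nonempty and bounded, and adjoin a ball containing it in its interior.*

(a) *We always have $\Delta_r=O(r^{-2})$. The order is exactly $r^{-2}$ if and only if some global solution of* (KKT) *is not relatively strongly stationary.*

(b) *Suppose that at each global solution of* (KKT), *every linear relation among the gradients of the stationarity equations and the active inequalities has zero coefficients on the biactive pairs. Then $\Delta_r=o(r^{-2})$. If in addition $f$ is convex of degree at most $2$ and* (KKT) *has finitely many global solutions, then $\Delta_r=0$ for all large $r$.*

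*Proof.* Problem (KKT) belongs to the affine case, so (a) follows from Theorem 3.4. The hypothesis in (b) is the rank condition of [19, Theorem 3.2]. Since the pieces are polyhedral and hence calm, that theorem shows that every global solution is strongly stationary. Theorem 3.4 then gives (b). □
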